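# When Does Neighbourhood Components Analysis Keep the Necessary Features? A Distribution-Free Theory of Softmax Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor classifiers are often run in a metric learned from their own training labels, and the universal consistency of such rules has been raised as an open question. This paper settles it for Neighbourhood Components Analysis (NCA), under both of its objectives. We split the classifier into a feature map and a decision rule, and ask whether the learned pseudometric keeps the features that the Bayes rule needs.

Under the standard objective, NCA can delete a necessary feature exactly, even for a bounded density in the plane. No classifier built on its output is then consistent. The worst-case asymptotic error of the learned features is exactly twice the Bayes error. Under the logarithmic objective, the soft neighbor vote is consistent when $t^2\mathbb P(|X|>t)\to0$, and no weaker tail bound suffices. Finally, a Lipschitz loss gives universally consistent class probabilities if and only if it is strictly proper. The positive results use no sample splitting, regularization or constraint on the learned matrix.

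## 1 Introduction

The $k$-nearest neighbor ($k$-NN) rule in a fixed norm on $\mathbb R^d$ approaches the Bayes error under every distribution when $k\to\infty$ and $k/n\to0$ (Stone, 1977). In practice the norm is often learned. Two standard methods are Large Margin Nearest Neighbor (LMNN; Weinberger & Saul, 2009) and NCA (Goldberger et al., 2004). Pestov (2025) records the universal consistency of variable-metric $k$-NN algorithms as open, naming LMNN as an example. We treat NCA and the other methods that share its softmax form.

Our viewpoint comes from the study of adversarial examples by Wang, Gao & Qi (2016). They compare the pseudometric induced by a learner's features with that of an oracle. They argue that what matters is the topology, that is, which features are present, rather than the norm placed on those features. For metric learning this says where to look. A badly scaled but invertible map loses no information, so an irreparable failure must put the learned matrix on the boundary of the positive semidefinite cone. We use this viewpoint, but none of their theorems.

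Three questions guide the paper:

- Can NCA remove a feature that the Bayes rule needs, and at what cost?
- Does its logarithmic objective repair this?
- Which training losses work for every distribution?

The contributions are as follows:

- Section 2 defines the *feature risk* of a learned pseudometric. It bounds from below the error of every classifier that uses that pseudometric.
- Section 4 gives a generalization bound that is uniform over all matrices, and three theorems answering the questions above.
- Section 5 draws the consequences for $k$-NN and for noise-free oracles.

Table 1 lists the notation.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $(X,Y)$ | Input in $\mathbb R^d$ and one-hot label in $\{e_1,\dots,e_C\}$ |
| $\mu$, $\eta$ | Law of $X$, and $\eta(x)=\mathbb E[Y\mid X=x]$ |
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert$ | Euclidean norm and $\ell_1$ norm |
| $D_M(v)$, $K_M(v)$ | $v^\top Mv$ and $e^{-D_M(v)}$ |
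| $\widehat R_n(M)$, $R_n(M)$ | Leave-one-out objective and true risk |
| $L^*$, $L^*(M)$ | Bayes error and feature risk |

## 2 Define Consistency of a Learned Metric

### 2.1 Previous Formulations

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)$. For a positive semidefinite matrix $M$ and a sample of size $n$, set $p_{ii}=0$ and

$$
p_{ij}=\frac{K_M(X_i-X_j)}{\sum_{l\ne i}K_M(X_i-X_l)},\qquad q_i=\sum_jp_{ij}Y_j,\qquad \widehat R_n(M)=\frac1n\sum_i\ell(q_i,Y_i). \tag{2.1}
$$

Each method in Table 2 minimizes $\widehat R_n$ over all $M\succeq0$.

Table 2: Previous studies using Eq. (2.1).

| Method | Loss $\ell(q,y)$ |
|---|---|
| NCA, standard objective (Goldberger et al., 2004) | Linear: $1-\langle q,y\rangle$ |
| NCA, logarithmic objective (same paper) | Logarithmic: $-\log\langle q,y\rangle$ |
| Metric learning for kernel regression (Weinberger & Tesauro, 2007), applied to one-hot labels | Squared: $\lvert q-y\rvert^2$ |

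A loss is *Lipschitz* if it is Lipschitz in $q$ on the probability simplex. Write $\ell(q;p)=\sum_cp_c\,\ell(q,e_c)$. The loss is *proper* if $\ell(p;p)\le\ell(q;p)$ for all $p,q$, and *strictly proper* if equality forces $q=p$.

The infimum of $\widehat R_n$ need not be attained. We call a measurable, sample-dependent sequence $M_n$ *near-minimizing* if $\widehat R_n(M_n)-\inf_M\widehat R_n(M)\to0$ almost surely (a.s.).

### 2.2 Decomposing the Learned Classifier

The feature map is $x\mapsto M^{1/2}x$. It induces the pseudometric $D_M(x-x')^{1/2}$. The decision rule attached to Eq. (2.1) is based on

$$
\eta_{n,M}(x)=\frac{\sum_jK_M(x-X_j)Y_j}{\sum_jK_M(x-X_j)}.
$$

Put $R_n(M)=\mathbb E[\ell(\eta_{n,M}(X),Y)\mid\text{sample}]$. The *soft vote* predicts a largest coordinate of $\eta_{n,M}(x)$. Its error probability given the sample is $L_n(M)$.

**Definition 2.1.** *The **feature risk** $L^*(M)$ is the Bayes error for predicting $Y$ from $M^{1/2}X$.*

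The feature risk depends only on $\ker M$, and hence only on the topology of the pseudometric. It equals $L^*$ when $M$ is invertible. A classifier that sees the query only through $M^{1/2}x$ has error at least $L^*(M)$. This covers the soft vote, and $k$-NN for every $k$ with ties broken by index or at random.

**Definition 2.2.** *The sequence $M_n$ is **consistent** if $\int\|\eta_{n,M_n}-\eta\|\,d\mu\to0$ in probability. It is **strongly consistent** if the convergence is almost sure.*

Consistency controls both errors, by the usual plug-in inequality:

$$
L^*\le L^*(M)\le L_n(M)\le L^*+\int\|\eta_{n,M}-\eta\|\,d\mu. \tag{2.2}
$$

## 3 Background: Learned Metrics and Bandwidths

**Variable-metric $k$-NN.** Devroye, Györfi & Lugosi (1996, Chapter 26) consider data-dependent metrics of bounded distortion. Hatko (2015) proves universal consistency for random norms from a bounded family chosen independently of the sample, and for a two-stage rule that splits the sample. NCA satisfies neither restriction.

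**Cross-validated bandwidths.** Eq. (2.1) is leave-one-out selection of a bandwidth matrix. Härdle & Marron (1985) and Kohler, Krzyżak & Walk (2003) study scalar bandwidths in prescribed ranges. Conn & Li (2019) study full matrices chosen by $K$-fold cross-validation under regularity assumptions. These are the closest precedents for the sufficiency part of Theorem 4.2.

**Losses.** It is classical that the linear score is improper (Gneiting & Raftery, 2007). This alone does not imply a loss of features, because the learner controls only $M$. Likelihood cross-validation is known to be sensitive to tails in density estimation (Schuster & Gregory, 1981; Broniatowski, Deheuvels & Devroye, 1989). Theorem 4.4 identifies the corresponding threshold for NCA.

**Tools.** Lemma 7.1 combines Stone's cones with a covering argument of the kind used for kernel rules by Devroye & Krzyżak (1989). The ghost sample is due to Vapnik & Chervonenkis (1971). Bounding leave-one-out errors through stability under deletion goes back to Rogers & Wagner (1978).

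## 4 Conditions for Consistency

### 4.1 Leave-One-Out Risk Generalizes Uniformly over All Matrices

**Theorem 4.1.** *For every Lipschitz loss and every distribution, a.s.*

$$
\sup_{M\succeq0}|R_n(M)-\widehat R_n(M)|=O\big((\log n/n)^{1/3}\big).
$$

*Proof.* See Section 7.2. □

### 4.2 Strict Propriety Is Sufficient and Necessary

**Theorem 4.2.** *Fix $d\ge1$, $C\ge2$ and a Lipschitz loss. Every near-minimizing sequence is strongly consistent under every distribution if and only if the loss is strictly proper.*

*Proof.* See Section 7.3. □

### 4.3 Standard NCA Can Delete a Necessary Feature

**Theorem 4.3.** *Use the linear loss.*

*(a) For every distribution and every near-minimizing sequence, a.s.*

$$
\limsup_nL^*(M_n)\le\limsup_nR_n(M_n)\le\mathbb E[1-|\eta(X)|^2]\le2L^*.
$$

*(b) Let $d\ge2$ and $\xi>0$. There is a compactly supported two-class distribution with $L^*>0$ for which the following holds a.s. For all large $n$, the objective has a minimizer, and every minimizer satisfies $L^*(M_n)\ge(2-\xi)L^*$.*

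*(c) For $d=2$, the conclusion of (b) also holds for a distribution with a bounded density, with some constant larger than $1$ in place of $2-\xi$.*

*Proof.* See Section 7.4. □

The quantity $\mathbb E[1-|\eta(X)|^2]$ is the asymptotic 1-NN error of Cover & Hart (1967).

### 4.4 Logarithmic NCA Has a Sharp Tail Threshold

**Theorem 4.4.** *Use the logarithmic loss, in any dimension $d\ge1$.*

*(a) If $t^2\mathbb P(|X|>t)\to0$, every near-minimizing sequence is consistent. If $\mathbb E|X|^2<\infty$, every such sequence is strongly consistent.*

*(b) Let $\tau$ be nonincreasing with $\limsup_{t\to\infty}t^2\tau(t)>0$. There is a two-class distribution with $L^*=0$ and $\mathbb P(|X|>t)\le\tau(t)$ for $t\ge1$, under which every near-minimizing sequence satisfies*

$$\limsup_n\mathbb P\big(L_n(M_n)\ge1/4\big)>0.$$

*(c) There is a distribution with two equally likely classes and $L^*=0$ such that*

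$$\limsup_n\mathbb P\big(M=0\text{ minimizes }\widehat R_n,\text{ and every minimizer has feature risk }1/2\big)>0.$$

*Proof.* See Section 7.5. □

## 5 Towards Understanding What NCA Learns

### 5.1 No Choice of $k$ Repairs a Missing Feature

Theorems 4.3(b) and 4.4(c) concern the feature risk, so they apply to every decision rule placed after the feature map.

**Corollary 5.1.** *For $d\ge2$, exact minimization of either NCA objective followed by $k$-NN is not universally consistent. This holds for every choice of $k$, including data-dependent choices.*

The two objectives fail for different reasons. The logarithmic loss can be controlled by a few remote points. The linear loss rewards a small noisy cluster for borrowing labels from a large pure cluster. That reward keeps $M$ bounded in some directions, and the remaining pressure on $M$ can drive it to a singular matrix.

### 5.2 Noise-Free Oracles and the Choice of Loss

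Wang et al. (2016) assume a noise-free oracle. In that setting standard NCA cannot fail. A wrong soft vote gives the true class weight at most $1/2$, so $L_n(M)\le2R_n(M)$ for the linear loss. Theorem 4.3(a) then gives the following.

**Corollary 5.2.** *If $Y$ is a measurable function of $X$, every near-minimizing sequence for standard NCA has $L_n(M_n)\to0$ a.s.*

The squared loss is Lipschitz and strictly proper. By Theorem 4.2, it avoids both failures.

Table 3: Summary of the conclusions.

| Loss | Guarantee | Sharpness |
|---|---|---|
| Linear | Asymptotic feature risk at most $2L^*$ | The factor $2$ is optimal |
| Logarithmic | Consistent if $t^2\mathbb P(\lvert X\rvert>t)\to0$ | No weaker tail bound suffices |
| Lipschitz, strictly proper | Strongly consistent for every distribution | No other Lipschitz loss has this guarantee |

## 6 Conclusion

Neither NCA objective yields a universally consistent nearest neighbor classifier, because each can identify inputs that the Bayes rule must separate. We determined the exact worst-case cost for the first objective, the exact tail threshold for the second, and all Lipschitz losses that give universally consistent class probabilities.

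The positive results concern the soft vote and the feature risk. They make no claim about $k$-NN with a prescribed $k$. All results concern global or nearly global minimizers.

## 7 Appendix: Proofs

### 7.1 Three Lemmas about Softmax Weights

**Lemma 7.1.** *There is $\gamma=\gamma(d)\ge1$ with the following property. For every $M\succeq0$, every list of at least two points (repetitions allowed), and every $j$, the weights in Eq. (2.1) satisfy $\sum_ip_{ij}\le\gamma$.*

*Proof.* Replace $x_i$ by $M^{1/2}(x_i-x_j)$, so that $M=I$ and $x_j=0$. Partition $\mathbb R^d$ into congruent cubes of diameter $1$, and consider the points with $i\ne j$.

If a cube $Q$ holds $m\ge2$ of them, each has softmax denominator at least $(m-1)/e$. Together they contribute at most $2e\exp(-\operatorname{dist}(0,Q)^2)$. This is summable over $Q$.

Call the remaining points *lonely*. There is at most one per cube, so only a bounded number have norm below $1$. Cover $\mathbb R^d$ by finitely many cones in which any two nonzero vectors make an angle with cosine at least $3/4$. In each cone, let $z$ be a lonely point of smallest norm among those of norm at least $1$. It contributes at most $1$. Any other such point $x$ in that cone satisfies

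$$
|x-z|^2\le|x|^2+|z|^2-\tfrac32|x||z|\le|x|^2-\tfrac12|x|.
$$

It therefore contributes at most $e^{-|x|^2}/e^{-|x-z|^2}\le e^{-|x|/2}$. This is again summable over cubes. □

**Lemma 7.2.** *Fix $x_1,\dots,x_N$ and $0<\epsilon\le1$. There is a set of at most $(3N/\epsilon)^{4d^2}$ positive semidefinite matrices with the following property. Every $M\succeq0$ has a representative $M'$ in the set such that, for every $i$ and every nonempty $S\subseteq[N]\setminus\{i\}$, the softmax weights from $i$ to $S$ under $M$ and $M'$ differ by at most $\epsilon$ in $\ell_1$.*

*Proof.* Put $h=\epsilon/6$ and $U=\log(N/h)$. The functions $u_{ijl}(M)=D_M(x_i-x_j)-D_M(x_i-x_l)$ are linear in $M$. Classify matrices by the signs, in $\{-,0,+\}$, of all $u_{ijl}(M)-sh$ with $s=0,1,\dots,\lceil U/h\rceil$.

There are $m\le38N^4/\epsilon^2$ such affine functions, in at most $d^2$ variables. The standard bound on the faces of a hyperplane arrangement gives at most $\sum_{r\le d^2}2^r\binom mr\le(2m+1)^{d^2}\le(3N/\epsilon)^{4d^2}$ classes. Choose one representative from each.

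Let $M,M'$ share a class. An index $l\in S$ nearest to $i$ under $M$ is also nearest under $M'$. For $j\in S$, put $a_j=e^{-u_{ijl}(M)}$ and $a'_j=e^{-u_{ijl}(M')}$. Either both are at most $h/N$, or their exponents differ by at most $h$, in which case $|a_j-a_j'|\le2ha_j$. Since $a_l=1$, we get $\|a-a'\|\le3h\|a\|$. The normalized vectors differ by at most $2\|a-a'\|/\|a\|\le\epsilon$. □

**Lemma 7.3.** *For a Lipschitz loss, a.s.*

$$\lim_{t\to\infty}\lim_{n\to\infty}\widehat R_n(tI)=\mathbb E\,\ell(\eta(X),Y),$$

*where $t$ runs through the integers.*

*Proof.* Let $\eta_t(x)=\mathbb E[Ye^{-t|x-X|^2}]/\mathbb E[e^{-t|x-X|^2}]$. For fixed $t$, the strong law and equicontinuity show that the empirical numerator and denominator converge uniformly on compact sets. The limiting denominator is bounded below there, and deleting one observation changes each average by $O(1/n)$. Thus $\|q_i-\eta_t(X_i)\|\to0$ uniformly over the $X_i$ in any fixed ball. Since $\ell$ is bounded, $\widehat R_n(tI)\to\mathbb E\,\ell(\eta_t(X),Y)$.

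The identity $e^{-t|v|^2}=\int_0^\infty\mathbf 1\{|v|\le r\}\,2tre^{-tr^2}dr$ expresses $\eta_t(x)$ as a mixture of $\mu$-averages of $\eta$ over the balls $B(x,r)$. For $x$ in the support of $\mu$, the radii $r>\delta$ have total mixture weight at most

$$
\frac{e^{-t\delta^2}}{\mu(B(x,\delta/2))\,e^{-t\delta^2/4}}\longrightarrow0.
$$

By the Lebesgue–Besicovitch differentiation theorem, the ball averages tend to $\eta(x)$ as $r\downarrow0$ for $\mu$-almost every $x$. Hence $\eta_t\to\eta$ almost everywhere, and bounded convergence finishes the proof. □

### 7.2 Proof of Theorem 4.1

After shifting and scaling, assume that $\ell$ takes values in $[0,1]$ and is $1$-Lipschitz for $\|\cdot\|$. Both risks are continuous in $M$, so suprema may be taken over a countable dense set.

We use one standard concentration fact. Let $T$ be a uniformly random $m$-subset of a finite set. If swapping one element of $T$ changes $f(T)$ by at most $b$, then

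$$
\mathbb P(f-\mathbb Ef>\epsilon)\le\exp\big(-\epsilon^2/(2mb^2)\big). \tag{7.1}
$$

Indeed, expose the elements of $T$ one at a time. A transposition couples any two choices of the next element, so the martingale increments are at most $b$ and Azuma's inequality applies.

**Ghost sample.** Fix $\epsilon\in(0,1)$ and set $m=\lfloor\epsilon n/(3\gamma)\rfloor$. Suppose $m\ge\epsilon^{-2}$. Add $m$ independent observations and put $N=n+m$. For $T\subset[N]$, let $q_i^T$ be the softmax average of labels from $i$ over $[N]\setminus(T\cup\{i\})$. For $|T|=m$, define

$$
G_M(T)=\frac1m\sum_{i\in T}\ell(q_i^T,Y_i)-\frac1n\sum_{i\notin T}\ell(q_i^T,Y_i).
$$

When $T$ indexes the added observations, the second term is $\widehat R_n(M)$. For any $M$ chosen from the original sample, Chebyshev's inequality puts the first term within $\epsilon$ of $R_n(M)$ with conditional probability at least $1/2$. Exchangeability therefore gives

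$$
\mathbb P\Big(\sup_M|R_n(M)-\widehat R_n(M)|>7\epsilon\Big)\le2\,\mathbb P\Big(\sup_M|G_M(T)|>6\epsilon\Big),
$$

where $T$ is now uniformly random and independent of the observations.

Condition on all $N$ observations. Replacing $M$ by its representative from Lemma 7.2 changes $G_M(T)$ by at most $2\epsilon$. It remains to bound $\mathbb P(|G_M(T)|>4\epsilon)$ for one fixed $M$.

**Deletion.** Let $p_{ij}$ be the weights on all $N$ points. Put $a_i=\ell(q_i^\varnothing,Y_i)$ and $\bar a=N^{-1}\sum_ia_i$. Deleting $T$ and renormalizing moves row $i$ of the weights by $2\sum_{j\in T}p_{ij}$ in $\ell_1$. Also, the mean of $a_i$ outside $T$ is within $m/N$ of $\bar a$. Hence

$$
|G_M(T)|\le\Big|\frac1m\sum_{i\in T}a_i-\bar a\Big|+\frac2m\sum_{i,j\in T}p_{ij}+\frac mN+\frac2n\sum_{i\notin T,\,j\in T}p_{ij}.
$$

We bound the terms separately.

- By Lemma 7.1, the last two terms total at most $3\gamma m/n\le\epsilon$.
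- The quantity inside the absolute value has mean zero. A swap changes it by at most $1/m$.
- The second term has mean $2(m-1)/(N-1)\le\epsilon$. A swap changes it by at most $2(1+\gamma)/m\le4\gamma/m$.

Eq. (7.1) and a union bound now yield

$$
\mathbb P\Big(\sup_M|R_n(M)-\widehat R_n(M)|>7\epsilon\Big)\le6(3N/\epsilon)^{4d^2}\exp\Big(-\frac{\epsilon^2m}{32\gamma^2}\Big).
$$

Take $\epsilon=c(\log n/n)^{1/3}$ with $c=c(d)$ large. Then $m\ge\epsilon^{-2}$ for large $n$ and the bound is summable. Borel–Cantelli completes the proof. □

Together with Lemma 7.3, this shows that every near-minimizing sequence for a Lipschitz loss satisfies

$$
\limsup_nR_n(M_n)\le\mathbb E\,\ell(\eta(X),Y)\quad\text{a.s.} \tag{7.2}
$$

### 7.3 Proof of Theorem 4.2

**Sufficiency.** The function $\ell(q;p)-\ell(p;p)$ is continuous and nonnegative. For each $\delta>0$, it has a positive minimum on $\{\|p-q\|\ge\delta\}$. Eq. (7.2) thus gives $\mu\{\|\eta_{n,M_n}-\eta\|\ge\delta\}\to0$ a.s. This implies strong consistency.

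**Necessity.** Put masses $1-\epsilon$ and $\epsilon$ at $0$ and at a unit vector $v$, with class probabilities $q$ and $p$ respectively. The objective depends only on $\kappa=K_M(v)\in(0,1]$. It converges a.s., uniformly in $\kappa$, to

$$
r(\kappa)=(1-\epsilon)\ell(q_\kappa;q)+\epsilon\,\ell(p_\kappa;p),
$$

where

$$
q_\kappa=\frac{(1-\epsilon)q+\epsilon\kappa p}{1-\epsilon+\epsilon\kappa},\qquad p_\kappa=\frac{\epsilon p+(1-\epsilon)\kappa q}{\epsilon+(1-\epsilon)\kappa}.
$$

The function $r$ is continuous on $[0,1]$.

Suppose the loss is improper, and choose $p,q$ with $\ell(q;p)<\ell(p;p)$. At $\kappa=\sqrt\epsilon$, we have $\|q_\kappa-q\|=O(\epsilon^{3/2})$ and $\|p_\kappa-q\|=O(\sqrt\epsilon)$. For small $\epsilon$, it follows that

$$
r(\sqrt\epsilon)-r(0)=\epsilon\big(\ell(q;p)-\ell(p;p)\big)+O(\epsilon^{3/2})<0.
$$

Every near-minimizing sequence therefore keeps $\kappa$ away from $0$, and $\eta_{n,M_n}(v)$ stays away from $p$.

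Suppose instead that the loss is proper but not strictly proper. Choose $p\ne q$ with $\ell(q;p)=\ell(p;p)$, and put $\bar p=(1-\epsilon)q+\epsilon p$. Propriety gives

$$r(1)=\ell(\bar p;\bar p)\le\ell(q;\bar p)=r(0)\le r(\kappa)\quad\text{for every }\kappa.$$

Thus $M_n=0$ is near-minimizing and is not consistent. □

### 7.4 Proof of Theorem 4.3

#### 7.4.1 Part (a)

For the linear loss, $R_n(M)$ is the error of the rule that draws its label from $\eta_{n,M}(x)$. That rule sees only $M^{1/2}x$, so $L^*(M)\le R_n(M)$. The second inequality is Eq. (7.2). The third follows from $1-|\eta|^2\le1-\max_c\eta_c^2\le2(1-\max_c\eta_c)$. □

#### 7.4.2 Part (b)

It suffices to take $d=2$. If the data lie in a plane, the objective and the feature risk depend only on the restriction of $D_M$ to that plane. Call the labels $0$ and $1$, and identify a probability vector with its weight on label $1$.

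Fix $0<\alpha\le1/20$ with $10\alpha\le\xi$, and set

$$b=4\alpha-36\alpha^2,\qquad\Lambda=2\alpha+b/2=4\alpha-18\alpha^2.$$

The distribution has the following components. We choose the parameters $J$, $\epsilon\le1/4$ and $\sigma\le1/8$ in that order.

| Component | Mass | Value of $\eta$ |
|---|---|---|
| Atom $o=(0,0)$ | $w=1-(2+b)\epsilon$ | $1$ |
| Atoms $u_\pm=(\pm1,1)$ | $\epsilon$ each | $1-\alpha$ |
| Uniform disc of radius $\sigma$ about $f=(3,0)$ | $b\epsilon$ | $1$ if $\lfloor2J\lvert x-f\rvert^2/\sigma^2\rfloor$ is even, otherwise $0$ |

Exactly half of the disc has each label, and $L^*=2\alpha\epsilon$.

**Step 1: every singular matrix loses the disc.** Let $\beta_J$ be the Bayes error within the disc when only one linear coordinate is observed. By symmetry it depends on neither the direction nor $\sigma$. On every nondegenerate chord, $|x-f|^2/\sigma^2$ has a density. So the fraction of the chord with label $1$ tends to $1/2$ as $J\to\infty$, and $\beta_J\to1/2$.

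Fix $J$ with $b\beta_J\ge b/2-\alpha^2$. Every singular $M$ then satisfies

$$
L^*(M)\ge\epsilon(2\alpha+b\beta_J)\ge\epsilon(\Lambda-\alpha^2)\ge(2-\xi)L^*. \tag{7.3}
$$

It remains to show that minimizers exist and are singular.

**Step 2: a four-atom model.** Replace the disc by an atom at $f$ with $\eta(f)=1/2$. For atoms $z,z'$, let $\pi_{zz'}$ be proportional to the mass of $z'$ times $K_M(z-z')$, normalized over $z'$. Put $q_z=\sum_{z'}\pi_{zz'}\eta(z')$.

The loss at $f$ is $1/2$ for every prediction. The loss at $u_\pm$ is $\alpha+(1-2\alpha)(1-q_{u_\pm})$. The population objective is therefore

$$
r(M)=\epsilon\Lambda+w(1-q_o)+\epsilon(1-2\alpha)\big[(1-q_{u_+})+(1-q_{u_-})\big]. \tag{7.4}
$$

At $M_0=\operatorname{diag}(\tfrac12\log(1/\epsilon),0)$, we have $1-q_o=O(\epsilon^{3/2})$ and $1-q_{u_\pm}=O(\sqrt\epsilon)$. Fix $\epsilon$ so small that

$$r(M_0)<\epsilon(\Lambda+\alpha^2). \tag{7.5}$$

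Let $B=\operatorname{diag}(1,-1)$, and write $\partial_B$ for the derivative in direction $B$. We claim that

$$
r(M)\le\epsilon(\Lambda+3\alpha^2)\quad\Longrightarrow\quad\partial_Br(M)<0. \tag{7.6}
$$

Under this hypothesis, Eq. (7.4) gives $q_z>1-\alpha$ for $z\in\{o,u_+,u_-\}$. For each such $z$,

$$
\partial_Bq_z=\sum_{z'}\pi_{zz'}\,D_B(z-z')\,\big(q_z-\eta(z')\big).
$$

The term $z'=o$ vanishes, because $D_B(0)=D_B(u_\pm)=0$. Every other term has $q_z>\eta(z')$ and $D_B(z-z')\in\{0,3,4,9,15\}$. The term $z'=f$ is strictly positive. Thus $\partial_Bq_z>0$ for all three atoms, which proves Eq. (7.6).

**Step 3: large matrices are suboptimal.** Return to the distribution with the disc. Put $\Theta=\log(1/(\alpha\epsilon))$. We show that, for small $\sigma$, a.s.

$$
\liminf_n\ \inf_{\operatorname{tr}M\ge\Theta}\widehat R_n(M)\ge\epsilon(\Lambda+4\alpha^2). \tag{7.7}
$$

By Theorem 4.1, we may prove this for $R_n$ instead. All $o(1)$ terms below are uniform in $M$.

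Call $u_\pm$ *isolated* if $D_M(u_\pm)\ge\Theta$. Since $D_M(u_+)+D_M(u_-)=2\operatorname{tr}M$, at least one of the two atoms is isolated. Write $\kappa=K_M(u_+-u_-)$. At an isolated atom $u$,

$$
1-\eta_{n,M}(u)\ge\frac{\alpha\epsilon(1+\kappa)}{\epsilon(1+\kappa)+e^{-\Theta}+b\epsilon}-o(1)\ge\frac{\alpha}{1+5\alpha}-o(1).
$$

Its loss is thus at least $2\alpha-7\alpha^2-o(1)$. If both atoms are isolated, they already contribute $\epsilon(\Lambda+4\alpha^2)-o(1)$.

Otherwise $M$ has a unit eigenvector $v$ with eigenvalue $\lambda<\Theta/2$. Take $x,x'$ in the disc with $x-x'$ parallel to $v$. Every sample point $z$ is within distance $6$ of both, so

$$
|D_M(x-z)-D_M(x'-z)|=\lambda\big|\langle v,x-z\rangle^2-\langle v,x'-z\rangle^2\big|\le12\Theta\sigma.
$$

Consequently $|\eta_{n,M}(x)-\eta_{n,M}(x')|\le e^{24\Theta\sigma}-1$, which is at most $\alpha^2$ for small $\sigma$. On the disc, the prediction is then within $\alpha^2$ of a function of one linear coordinate. The disc contributes at least $b\epsilon(\beta_J-\alpha^2)\ge\epsilon(b/2-2\alpha^2)$.

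The atom that is not isolated has loss at least $\alpha$. Adding the three contributions gives

$$
R_n(M)\ge\epsilon(\Lambda+\alpha-9\alpha^2)-o(1)\ge\epsilon(\Lambda+4\alpha^2)-o(1).
$$

This proves Eq. (7.7).

**Step 4: every empirical minimizer is singular.** The set $\mathcal K=\{M\succeq0:\operatorname{tr}M\le\Theta\}$ is compact and contains $M_0$. By Eq. (7.6), there is $g>0$ such that $\partial_Br\le-g$ wherever $M\in\mathcal K$ and $r(M)\le\epsilon(\Lambda+3\alpha^2)$.

We have $\widehat R_n=n^{-1}\sum_{i,j}p_{ij}\mathbf 1\{Y_i\ne Y_j\}$, and

$$
\partial_Bp_{ij}=p_{ij}\Big(\sum_lp_{il}D_B(X_i-X_l)-D_B(X_i-X_j)\Big).
$$

Move each sample point in the disc to its center. Uniformly on $\mathcal K$ and in $n$, this multiplies each $p_{ij}$ by $1+O(\sigma)$ and changes each $D_B(X_i-X_j)$ by $O(\sigma)$. It therefore changes $\widehat R_n$ and $\partial_B\widehat R_n$ by at most $c\sigma$, where $c$ depends only on $\Theta$.

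The moved sample is an independent sample from the four-atom model. Its finitely many location–label frequencies converge a.s. Hence its objective and derivative converge to $r$ and $\partial_Br$, uniformly on $\mathcal K$.

Fix $\sigma$ small enough for Step 3 and with $c\sigma<\min(g,\epsilon\alpha^2)$. Almost surely, for all large $n$, Eq. (7.5) gives $\widehat R_n(M_0)<\epsilon(\Lambda+2\alpha^2)$. By Eq. (7.7), minimizers exist and all lie in $\mathcal K$. Each minimizer has $r(M_n)\le\epsilon(\Lambda+3\alpha^2)$, and hence $\partial_B\widehat R_n(M_n)<0$.

If $M_n$ were positive definite, $M_n+sB$ would be feasible and strictly better for small $s>0$. So $M_n$ is singular, and Eq. (7.3) applies. □

#### 7.4.3 Part (c)

Modify the construction as follows.

- Take $\alpha=b=1/20$, so that $\Lambda=2\alpha+b/2=5\alpha/2$.
- Spread each of the three atoms uniformly over a disc of radius $\sigma$.
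- On the rings around $f$, use $\eta=3/4$ and $\eta=1/4$ in place of $1$ and $0$.

Then $L^*=\epsilon(2\alpha+b/4)$. As in Step 1, a large $J$ gives $L^*(M)\ge\epsilon(2\alpha+b/3)$ for every singular $M$. Step 2 is unchanged, and Step 4 applies with all four discs moved to their centers. Only Eq. (7.7) needs a new proof. We now take $\Theta=2\log(2/(\alpha\epsilon))$.

Condition on the inputs. By Lemma 7.1, changing one label changes $\widehat R_n(M)$ by at most $(1+\gamma)/n$. McDiarmid's inequality, Lemma 7.2 and Borel–Cantelli show that $\widehat R_n(M)$ is a.s. within $o(1)$ of its conditional mean, uniformly in $M$. A point $X_i$ in either disc around $u_\pm$ contributes to that mean

$$
\frac1n\sum_jp_{ij}\big[\alpha+(1-2\alpha)(1-\eta(X_j))\big]\ge\frac\alpha n.
$$

Let $\operatorname{tr}M\ge\Theta$, and choose $u\in\{u_+,u_-\}$ with $D_M(u)\ge\operatorname{tr}M$. Since $\sigma\le1/8$, squared $M$-distances within the disc around $u$ are at most $\frac1{16}\operatorname{tr}M$. Those from this disc to the disc around $o$ are at least $\frac9{16}\operatorname{tr}M$.

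For large $n$, each point near $u$ thus gives total weight at most $2e^{-\Theta/2}/\epsilon=\alpha$ to the disc around $o$. Outside that disc, $\eta\le1-\alpha$. So each point near $u$ contributes at least $(2\alpha-3\alpha^2)/n$. The two discs together contribute at least $\epsilon(3\alpha-3\alpha^2)-o(1)$. Since $3\alpha-3\alpha^2\ge\Lambda+4\alpha^2$, Eq. (7.7) follows. □

### 7.5 Proof of Theorem 4.4

#### 7.5.1 Part (a)

Let $s_i$ be the Euclidean distance from $X_i$ to the nearest other sample point with the same label. Almost surely, for large $n$, every class of positive probability occurs at least twice. Then $\max_is_i\le2\max_i|X_i|$.

**Step 1: $n^{-1}\sum_is_i^2\to0$.** Points of one class with $s_i>u$ are more than $u$ apart. A volume comparison gives, for every $\rho>0$,

$$
\#\{i:s_i>u\}\le C(1+2\rho/u)^d+\#\{i:|X_i|>\rho\}. \tag{7.8}
$$

Suppose $\mathbb E|X|^2<\infty$. Take $\rho=\lambda u$ and integrate against $2u\,du$ up to $\max_is_i$. This gives

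$$
\sum_is_i^2\le C(1+2\lambda)^d\max_is_i^2+\lambda^{-2}\sum_i|X_i|^2.
$$

Here $\max_i|X_i|^2=o(n)$ a.s. Letting $n\to\infty$ and then $\lambda\to\infty$ proves almost sure convergence.

Now suppose only that $t^2\mathbb P(|X|>t)\to0$, and let $W=\sup_tt^2\mathbb P(|X|>t)$. In Eq. (7.8), take $u=v\sqrt n$ and $\rho=v^{1-1/(2d)}\sqrt n$. For $\delta\le1$, we obtain

$$
\mathbb E\,\frac1n\sum_i\min(s_i,\delta\sqrt n)^2\le\int_0^\delta2v\big(C3^dv^{-1/2}+Wv^{-2+1/d}\big)\,dv.
$$

The right side does not depend on $n$ and tends to zero with $\delta$. For fixed $\delta$, we also have $n\,\mathbb P(|X|>\delta\sqrt n/2)\to0$, so $\mathbb P(\max_is_i>\delta\sqrt n)\to0$. This proves convergence in probability.

In the remaining steps, $o(1)$ is meant in the corresponding mode of convergence.

**Step 2: the minimum is at most the conditional entropy.** Take $M=tI$ and write

$$K_{ij}=K_M(X_i-X_j),\qquad Z_i=\sum_{j\ne i}K_{ij},\qquad S_i=\sum_{j\ne i,\,Y_j=Y_i}K_{ij}.$$

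Since $S_i\ge e^{-ts_i^2}$, we have $1+S_i\le2e^{ts_i^2}S_i$. Hence

$$
-\log\langle q_i,Y_i\rangle=\log(Z_i/S_i)\le ts_i^2+\log V_i,\qquad V_i=\frac{2Z_i}{1+S_i}.
$$

Fix an index $j$ and a class $c$. Apply Lemma 7.1 to the list consisting of $X_j$ and the other points of class $c$. In this list, the softmax denominator of a point $i\ne j$ is at most $1+S_i$. Therefore

$$\sum_{i\ne j,\,Y_i=e_c}\frac{K_{ij}}{1+S_i}\le\gamma.$$

Summing over $j$ and $c$ gives $\sum_iV_i\le2C\gamma n$.

Let $\widehat R_n^{\,a}$ be the objective for the Lipschitz loss $\min(-\log\langle q,y\rangle,a)$. Since $(\log V-a)_+\le e^{-a}V$,

$$
\widehat R_n(tI)\le\widehat R_n^{\,a}(tI)+2C\gamma e^{-a}+\frac tn\sum_is_i^2.
$$

Let $n$, then $t$, then $a$ tend to infinity. Step 1 and Lemma 7.3 give

$$\widehat R_n(M_n)\le H+o(1),\qquad H=\mathbb E[-\log\langle\eta(X),Y\rangle].$$

**Step 3: consistency.** For $\zeta>0$, the loss $-\log(\langle q,y\rangle+\zeta)$ is Lipschitz and lies below the logarithmic loss. By Theorem 4.1, its true risk at $M_n$ is at most $H+o(1)$.

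Put $\widetilde\eta=(\eta_{n,M_n}+\zeta\mathbf 1)/(1+C\zeta)$. The last bound says that

$$
\int\mathrm{KL}(\eta\,\|\,\widetilde\eta)\,d\mu\le\log(1+C\zeta)+o(1).
$$

Pinsker's inequality and $\|\widetilde\eta-\eta_{n,M_n}\|\le2C\zeta$ now give

$$\int\|\eta_{n,M_n}-\eta\|\,d\mu\le\sqrt{2C\zeta}+2C\zeta+o(1).$$

Let $\zeta\downarrow0$. □

#### 7.5.2 Part (b)

The examples for (b) and (c) lie on a line, so $M$ may be treated as a nonnegative scalar.

Choose $c\in(0,1)$ and numbers $t_m$ such that $t_1\ge10$, $t_{m+1}\ge10t_m$ and $\tau(t_m)\ge4c/t_m^2$. Place the following atoms:

- label $1$ at $t_m$ and label $0$ at $t_m/2$, each with mass $c/t_m^2$;
- label $1$ at $\sigma=\sqrt c/4$, with mass $1/4$;
- label $0$ at $0$, with the remaining mass.

The first group has total mass below $0.03$. For $t\ge1$, let $m$ be the first index with $t_m>t$. Then $\mathbb P(|X|>t)\le4c/t_m^2\le\tau(t)$.

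Take $n=\lceil t_m^2/c\rceil$. The expected counts at $t_m$ and $t_m/2$ tend to $1$, and the expected total count beyond $t_m$ is bounded. So with probability bounded away from zero, the sample has exactly one point at each of these two atoms and none farther out.

On this event, the point at $t_m$ has an opposite-label point at distance $t_m/2$. Its same-label points are all at distance at least $0.9t_m$. Its loss is at least $Mt_m^2/2-\log n$, and therefore

$$\widehat R_n(M)\ge cM/4-(\log n)/n.$$

Since $\widehat R_n(0)\le\log2+o(1)$, we get $M_n\le4/c$ with probability bounded away from zero.

In that case $K_{M_n}(\sigma)\ge1/2$. At the query $\sigma$, label $0$ receives unnormalized weight at least $(0.36-o(1))n$, while label $1$ receives at most $(0.28+o(1))n$. The atom of mass $1/4$ is misclassified. □

#### 7.5.3 Part (c)

For $m\ge1$, put label $0$ at $t_m$ and label $1$ at $t_m+1$, each with mass $2^{-m-1}$. Set $t_1=0$. We choose the later $t_m$ inductively.

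Take $n=2^{m+1}$. Let $E_m$ be the event that each atom of level $m$ is sampled exactly once, no later level is sampled, and each label occurs at least twice among the other $N=n-2$ points. Then $\mathbb P(E_m)\to e^{-4}$. Given the earlier locations, there are finitely many sample configurations in $E_m$. It suffices to show that, for each of them, $M=0$ is the unique minimizer once $t_m$ is large enough.

Rescale the line by $1/t_m$, and put $s=Mt_m^2$ and $\kappa=e^{-s}$. As $t_m\to\infty$, the configuration converges to $N$ points at $0$ and two oppositely labeled points at $1$. Let $n_0,n_1$ be the label counts at $0$. For this limit configuration, $n\widehat R_n$ equals

$$
\Phi(\kappa)=N\log(N-1+2\kappa)-\sum_{c=0}^1n_c\log(n_c-1+\kappa)+\sum_{c=0}^1\log\frac{N\kappa+1}{n_c\kappa}.
$$

Its derivative is

$$
\Phi'(\kappa)=\frac{2N}{N-1+2\kappa}-\sum_{c=0}^1\frac{n_c}{n_c-1+\kappa}-\frac2{\kappa(N\kappa+1)}.
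$$

By convexity of $x\mapsto x/(x-1+\kappa)$, the sum is at least $2N/(N-2+2\kappa)$. Hence $\Phi'<0$ on $(0,1]$, so the limiting objective has a positive derivative in $s$.

For all large $t_m$, each of the two remote points has loss at least $s/2-\log n$. There is therefore an $s_0$, independent of $t_m$, such that every $s>s_0$ is worse than $s=0$. On $[0,s_0]$, the derivative of the objective converges uniformly to the positive limiting derivative. So $s=0$ is the unique minimizer for large $t_m$.

Finally, the classes are equally likely, so $L^*(0)=1/2$, while $L^*=0$. □
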